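# A Dvoretzky Theorem for Probability Measures on Tropical Tori and Tree Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-dimensional orthogonal projections of a high-dimensional probability measure tend to resemble scale mixtures of Gaussians. We prove a tropical counterpart, in which orthogonal projections are replaced by the simple projections that Talbut, Tramontano, Cao, Drton and Monod use to compare measures of different dimensions. Every probability measure on the tropical ball of radius $R$ in $\mathbb R^n/\mathbb R\mathbf 1$ has a low-dimensional simple projection that is close, in 1-Wasserstein distance, to a scale mixture of Gumbel vectors. The scales are $O(R/\log n)$. For projections to $\mathbb R^m/\mathbb R\mathbf 1$, the worst-case error is $o(R/\log n)$ exactly when $m=o(\log n)$, and for fixed $m\ge4$ it has order $R/(\log n)^2$. No independence or symmetry is assumed. We then treat measures on phylogenetic trees with $n$ leaves, again supported in the ball of radius $R$. Merging leaves into $m\le c\log n/\log\log n$ weighted blocks brings any such measure within $O(R(\log\log n/\log n)^{3/2})$ of a mixture of two explicit kinds of random trees, which we call Gumbel trees.

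**Keywords:** Dvoretzky theorem; Gumbel distribution; simple projection; tropical Wasserstein distance; phylogenetic tree space.

## 1 Introduction

Samples of phylogenetic trees with different numbers of leaves lie in spaces of different dimensions. To compare them, Talbut et al. (2023) adapted a Euclidean construction of Cai and Lim (2022). They showed that *simple projections*, which take weighted maxima over disjoint blocks of coordinates, can play the part of orthogonal projections, and they minimised the Wasserstein distance over these maps. They left open how this distance behaves as the dimension varies, and whether it can be used for model selection. Both questions depend on what the simple projections of a high-dimensional measure look like.

In Euclidean space, most projections are close to Gaussian scale mixtures under mild moment conditions (Sudakov, 1978; Diaconis and Freedman, 1984; von Weizsäcker, 1997). Meckes (2012) found the largest target dimension for Gaussian approximation and presented the result as a Dvoretzky theorem for measures. In the tropical setting, even the right analogue of the Gaussian is unclear. Tran (2020) reviews the candidates. She finds that characterisations by orthogonality do not carry over, while stability points to the exponential law, which is the Gumbel law in logarithmic coordinates.

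We show that simple projections single out the Gumbel law. Let $\nu$ be any probability measure on the tropical ball of radius $R$ in $\mathbb R^n/\mathbb R\mathbf 1$, and let $2\le m\le c\log n$. Then some simple projection of $\nu$ lies within 1-Wasserstein distance
$$
C\,\frac{R}{\log n}\left(\frac{(\log m)^2}{\log n}+n^{-c/m}\right)
$$
of a scale mixture of Gumbel vectors (Theorem 13). The first term is optimal for $m\geq4$, and the second is optimal up to the constant in the exponent (Theorem 14). The natural unit is $R/\log n$, because a standard Gumbel vector has tropical norm about $\log n$, just as a standard Gaussian vector has length about $\sqrt n$.

For trees we use only projections that merge leaves, so that the image stays in tree space. For $m\le c\log n/\log\log n$ we obtain an analogous theorem with a weaker rate (Theorem 16). The approximating laws are mixtures of two kinds of random trees. One kind has a single scale, and the other consists of caterpillars with two scales.

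The closest earlier results that we know concern extremes. Ben Arous, Gayrard and Kuptsov (2008) proved that sparse random subsets of the energy levels of certain spin glasses have Poisson extremes with exponential intensity. Ruzmaikina and Aizenman (2005) characterised mixtures of such processes by invariance under independent random shifts. We also use thinning and random shifts, but for an arbitrary bounded measure and with finite-dimensional bounds. The passage to a canonical structure through disjoint blocks is reminiscent of the theorem of Krivine (1976).

Section 2 fixes the setting. Section 3 introduces the limit laws and constructs a random simple projection. Section 4 contains the main theorems and their consequences for model selection, and Section 5 discusses their limits. The lower bounds are proved in Appendix A.

## 2 Background and Preliminaries

*Notation.* We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The letter $G$, with any indices or primes, denotes independent standard Gumbel variables: $\mathbb P(G\le g)=\exp(-e^{-g})$.

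### 2.1 Tropical Tori and Tree Spaces

The tropical projective torus $\mathbb R^n/\mathbb R\mathbf 1$ carries the norm $\|x\|=\max_ix_i-\min_ix_i$. Tropical tree space $\mathcal T_n\subset\mathbb R^{\binom n2}/\mathbb R\mathbf 1$ consists of the vectors satisfying the four-point condition
$$
x_{ij}+x_{kl}\le\max(x_{ik}+x_{jl},\,x_{il}+x_{jk})
$$
for distinct $i,j,k,l$ (Speyer and Sturmfels, 2004). Distances in a metric tree satisfy this inequality for any four points, distinct or not. Conversely, a finite metric that satisfies it embeds isometrically in a finite metric tree (Buneman, 1974).

**Definition 1** (Simple projection, leaf merging). Let $m<n$, let $J_1,\dots,J_m\subset[n]$ be disjoint and non-empty, and let $t\in\mathbb R^n$. The associated *simple projection* $P$ and *leaf merging* $P^{(2)}$ are
$$
(Px)_a=\max_{j\in J_a}(x_j+t_j),\qquad (P^{(2)}x)_{ab}=\max_{i\in J_a,\,j\in J_b}(x_{ij}+t_i+t_j).
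$$

A leaf merging is itself a simple projection in the pair coordinates. It maps $\mathcal T_n$ into $\mathcal T_m$. This is a case of aggregation of valuated matroids (Murota, 2003), and it also follows from Lemma 2 below.

### 2.2 Wasserstein Distances Between Different Dimensions

Let $W$ be the 1-Wasserstein distance for $\|\cdot\|$. By Kantorovich–Rubinstein duality, $W(\mu,\mu')$ is the supremum of $\int g\,d(\mu-\mu')$ over 1-Lipschitz functions $g$. The distance of Talbut et al. (2023) is
$$
W^{m,n}(\mu,\nu)=\inf_PW(\mu,P_*\nu),
$$
where $P$ ranges over simple projections. These maps are non-expansive for $\|\cdot\|$, and hence for $W$.

We say that $\nu$ has *radius* $R$ if it is supported in $\{\|x\|\le R\}$. Radial retraction onto this ball preserves tree space and moves any measure by at most $\int(\|x\|-R)_+\,d\nu$. Our upper bounds therefore hold for unbounded measures once this term is added.

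### 2.3 The Gumbel Law

We use the following standard facts (see Yellott, 1977). For $\sigma>0$,
$$
\max_j(t_j+\sigma G_j)\overset{d}{=}\sigma G+\sigma\log\sum_je^{t_j/\sigma}.\tag{1}
$$
The maximising index is independent of the maximum, and equals $j$ with probability proportional to $e^{t_j/\sigma}$. Also $\mathbb EG^2\le2$, the density of $G$ is at most $1/e$, and $\mathbb E\max_{a\le m}|G_a|^r\lesssim(\log m)^r$ for $m\ge2$ and $1\le r\le3$.

## 3 Tropical Tools

### 3.1 Gumbel Mixtures and Gumbel Trees

Let $v_1,v_2,\dots$ be finitely many points of a finite metric tree $(T,d)$, and put $d_{ij}=d(v_i,v_j)$. A *weight vector* $t$ has entries $t_i\in\mathbb R\cup\{-\infty\}$, not all $-\infty$. Define
$$
h_t(p)=\max_i\big(d(p,v_i)+t_i\big),\qquad\langle t,t'\rangle=\max_{i,j}(d_{ij}+t_i+t'_j),
$$
where $i=j$ is allowed. Write $t\preceq t'$ if $h_t\le h_{t'}$ on $T$. Since $\langle t,t'\rangle=\max_j(h_t(v_j)+t'_j)$, the pairing is monotone for $\preceq$ in each argument.

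**Lemma 2.** *The function $h_t$ is the maximum of at most two of its terms. It has the form $d(\cdot,o)+r$ with $o\in T$ and $2r=\langle t,t\rangle$.*

*Proof.* Choose $i,j$ with $d_{ij}+t_i+t_j=\langle t,t\rangle=:2r$. As $t_i,t_j\le r$, there is a point $o\in[v_i,v_j]$ at distance $r-t_i$ from $v_i$ and $r-t_j$ from $v_j$. For any $p$, the point $o$ lies on $[p,v_i]$ or on $[p,v_j]$. The larger of the terms $i,j$ at $p$ is therefore $d(p,o)+r$. Taking $p=v_l$ gives $d(v_l,o)+r+t_l\le2r$, so term $l$ is everywhere at most $d(\cdot,o)+r$. ∎

It follows that $\langle t,t'\rangle=d(o,o')+r+r'$. Hence $(\langle t_a,t_b\rangle)_{a<b}\in\mathcal T_m$ for any weight vectors $t_1,\dots,t_m$.

The next lemma is a form of the sampling argument for smallest enclosing balls (Clarkson, 1995; Gärtner and Welzl, 2001).

**Lemma 3.** *Let $q_i$ be non-decreasing real functions and $K>0$. Put $t_i=q_i(G_i)$ and $t'_i=q_i(G'_i+K)$. Then $\mathbb P(t\preceq t')\ge1-2e^{-K}$.*

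*Proof.* Condition on all the values $\max(G_i,G'_i+K)$. They determine the coordinatewise maximum $t\vee t'$, and so two indices whose terms give $h_{t\vee t'}$. At each of these indices, $G_i>G_i'+K$ has conditional probability $1/(1+e^K)$. If this happens at neither, then $h_{t'}=h_{t\vee t'}\ge h_t$. ∎

**Definition 4** (Gumbel mixture, Gumbel tree). A *Gumbel mixture* on $\mathbb R^m/\mathbb R\mathbf 1$ is the law of $\sigma(G_1,\dots,G_m)$, where the *scale* $\sigma\ge0$ is integrable and independent of the $G_a$.

A *Gumbel tree* is a random point $Z\in\mathcal T_m$ of one of the following kinds.

1. For fixed points $v_i$ of a metric tree, real heights $y_i$ and a scale $\sigma\ge0$,
$$Z_{ab}=\langle B_a,B_b\rangle,\qquad B_{ai}=y_i+\sigma G_{ai}.$$
2. For two fixed scales $\sigma,\sigma'\ge0$,
$$Z_{ab}=\max(\sigma G_a+\sigma'G'_b,\ \sigma G_b+\sigma'G'_a).$$

With a single point $v_1$, the first kind is a star with independent Gumbel pendant lengths. The second kind is a caterpillar, with leaf $a$ attached at position $(\sigma G_a-\sigma'G'_a)/2$ on a line.

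**Proposition 5.** *Merging blocks of equal size with zero weights sends a Gumbel tree to a Gumbel tree with the same parameters. For the first kind, every leaf merging does so up to a deterministic change of pendant lengths. A Gumbel tree with $m$ leaves and scales at most $\sigma_*$ satisfies $(\mathbb E\|Z\|^2)^{1/2}\lesssim\sigma_*\log m$.*

*Proof.* The first two claims follow by applying (1) within each block. The moment bound is immediate for the second kind. For the first kind, add an independent row $B_0$. By Lemma 3, with probability at least $1-4me^{-K}$ we have $B_0-\sigma K\preceq B_a\preceq B_0+\sigma K$ for all $a$. Every $Z_{ab}$ is then within $2\sigma K$ of $\langle B_0,B_0\rangle$. Thus $\mathbb P(\|Z\|>4\sigma K)\le4me^{-K}$ for all $K>0$. ∎

### 3.2 A Weight Distribution That Enforces Semiconvexity

For the rest of this section, $n$ exceeds a large absolute constant and $2\le m\le\log n$. We put
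$$
S=\tfrac1{12}\log n,\qquad\delta=100/S^2.
$$

A random variable $u(s+G)$ is nearly Gumbel when $u$ is nearly affine around $s$. We will obtain this for a typical $s$ from a one-sided bound on $u''$.

**Definition 6.** A function $u:\mathbb R\to\mathbb R$ is *tame* if it is non-decreasing, $u(s)+\delta s^2$ is convex, and $u$ increases by at most $4$ on $[0,\infty)$. We write $u'$ for its right derivative, and
$$
\Delta_u(s,L)=\sup_{|v|\le L}|u(s+v)-u(s)-u'(s)v|.
$$

**Lemma 7.** *If $u$ is tame, then $0\le u'\le104/S$ on $[0,\infty)$. For every $L>0$,*
$$
\frac1S\int_S^{2S}\Delta_u(s,L)\,ds\lesssim\frac{L^2}{S^2}\Big(1+\frac LS\Big).
$$

*Proof.* The first claim follows from $4\ge u(s+S)-u(s)\ge u'(s)S-\delta S^2$. The signed measure $u''$ is at least $-2\delta\,ds$. Its total variation on $(S-L,2S+L]$ is therefore at most
$$
u'(2S+L)+4\delta(S+2L)\lesssim(1+L/S)/S.
$$
Now integrate the inequality $\Delta_u(s,L)\le L\,|u''|\big((s-L,s+L]\big)$ over $s$. ∎

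Define $\kappa(t)=0$ for $t>0$, and
$$
\kappa(t)=\omega e^\omega\quad\text{for }t=-\delta(\omega+\omega^2/2),\ \omega\ge0.
$$
For $t<0$ we have $\kappa'=-e^\omega/\delta$ and $\kappa''=e^\omega/(\delta^2(1+\omega))$. This gives the identity for which $\kappa$ was chosen:
$$
\kappa'^2=\kappa''\,(\kappa+\delta|\kappa'|).\tag{2}
$$
Define $q:\mathbb R\to(-\infty,0)$ by $\kappa(q(\lambda))=e^{-\lambda}$. Then $q'=\delta\omega$ and $q''=-\delta\omega/(1+\omega)$. Also $\kappa(t)\ge|t|/\delta$ for $t\le0$, and $\omega\le S/4$ at $t=-3$. Hence
$$
q'>0,\qquad-\delta\le q''\le0,\qquad|q(\lambda)|\le\delta e^{-\lambda},\qquad\kappa(-1)\ge1/\delta,\qquad\kappa(-3)\le e^{S/2}.\tag{3}
$$

**Lemma 8.** *Let $x\in[0,1]^n$ and let $w$ be a probability vector. Put $H(v)=\sum_jw_j\kappa(v-x_j)$, and define $u_x$ by $H(u_x(s))=e^{-s}$. Then $u_x$ is tame.*

*Proof.* The function $H$ is continuous and decreases strictly from $\infty$ until it reaches $0$, so $u=u_x$ is well defined and increasing. From $\kappa(v)\le H(v)\le\kappa(v-1)$ we get $q\le u\le q+1$. Thus $u$ increases by at most $1+\delta$ on $[0,\infty)$.

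Away from the points $x_j$, identity (2) and the Cauchy–Schwarz inequality give $H'^2\le H''(H+\delta|H'|)$. Since $u'=H/|H'|$,
$$
u''=u'\Big(\frac{HH''}{H'^2}-1\Big)\ge u'\Big(\frac{u'}{u'+\delta}-1\Big)\ge-\delta.
$$
When $u$ passes a point $x_j$, the value $|H'|$ can only jump down, so $u'$ can only jump up. ∎

### 3.3 Random Simple Projections

As in Meckes (2012), we first average over a random projection and then show that a single projection is close to the average. Here the second step needs a sampling distribution adapted to the measure.

Let $\nu$ be finitely supported and of radius $1$, either on $\mathbb R^n/\mathbb R\mathbf 1$ (the *torus case*) or on $\mathcal T_n$ (the *tree case*). Represent its points by vectors $x$ with entries in $[0,1]$. In the tree case, $d_{ij}=x_{ij}+1$ for $i\ne j$ defines a tree metric, and we use the notation of Section 3.1 for a tree that realises it.

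For non-empty $J\subset[n]$, let $f_x(J)=\max_{j\in J}x_j$ in the torus case and $f_x(J)=\max_{i,j\in J}d_{ij}$ in the tree case. Put $f=\int f_x\,d\nu$ and $k=\lceil e^{S/3}\rceil$.

**Lemma 9.** *There is a probability vector $w$, with all $w_j\le5/n$, that has the following property. If $J$ is the set of values of $k$ independent samples from $w$, then*
$$
g_j:=\mathbb E\big[f(J\cup\{j\})-f(J)\big]\le10/k\qquad\text{whenever }w_j>0.
$$

*Proof.* Choose $w$ to minimise $\mathbb Ef(\{i_0,\dots,i_k\})+n\sum_jw_j^2$, where the $i_l$ are independent with law $w$. Since $0\le f\le2$, comparison with the uniform vector gives $n\sum_jw_j^2\le3$. The first-order conditions say that $(k+1)g_j+2nw_j$ is constant on the support of $w$.

By symmetry, $(k+1)\sum_jw_jg_j$ is the expected sum over $l$ of the loss in $f$ caused by omitting $i_l$. For each $x$, at most two omissions change $f_x$, so this sum is at most $4$. Averaging with respect to $w$ shows that the constant is at most $10$. Both bounds follow because $g_j\ge0$. ∎

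Fix this $w$ and discard the indices outside its support. For $s\in[S,2S]$, define a random matrix $A$ with $m$ rows by
$$
A_{aj}=q(\lambda_{aj}),\qquad\lambda_{aj}=s+\log w_j+G_{aj}.
$$
Its entries are independent and negative, and
$$
\mathbb P(A_{aj}\le t)=\exp\big(-e^sw_j\kappa(t)\big).\tag{4}
$$
Define $Y(A,x)_a=\max_j(A_{aj}+x_j)$ in the torus case, and $Y(A,x)_{ab}=\langle A_a,A_b\rangle$ in the tree case.

**Lemma 10.** *With probability at least $1-n^{-1/2}$, replacing the entries of $A$ below $-3$ by $-\infty$ gives a simple projection $P$ such that $Y(A,\cdot)$ agrees with $P$, respectively $P^{(2)}$, on the unit ball.*

*Proof.* By (3) and (4), a given row has no entry above $-1$ with probability at most $\exp(-e^S)$. A given entry is at least $-3$ with probability at most $5e^{5S/2}/n$. Hence some column has two such entries with probability at most $25m^2n^{-7/12}$.

Outside these events $P$ is a simple projection. The entries below $-3$ never attain a maximum in $Y$, since all $x_j$ and $d_{ij}$ lie in $[0,2]$. ∎

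**Lemma 11.** *Let $\varphi$ take values in $[0,1]$ and be $\Lambda$-Lipschitz, with $\Lambda\ge1$. Then $F(A)=\int\varphi(Y(A,x))\,d\nu(x)$ satisfies $\operatorname{Var}F\lesssim m\Lambda/k$.*

*Proof.* Let $F_{aj}$ be the value of $F$ after $A_{aj}$ is replaced by $-\infty$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives
$$
\operatorname{Var}F\le\mathbb E\sum_{a,j}(F-F_{aj})^2.
$$
For each $x$, Lemma 2 shows that at most two such replacements per row change $Y$. Hence $\sum_{a,j}|F-F_{aj}|\le2m$, and it suffices to prove $\mathbb E\max_{a,j}|F-F_{aj}|\lesssim\Lambda/k$.

Generate row $a$ from a unit-rate Poisson process whose arrivals carry independent marks with law $w$. If mark $j$ first appears at time $\tau_j$, set $A_{aj}=q(s-\log\tau_j)$. This gives the correct law. Split the first $k^2$ marks into $k$ consecutive groups of size $k$. With probability at least $1-e^{-ck^2}$ they all arrive by time $2k^2$. By (3), their entries are then at least $-2\delta k^2e^{-S}\ge-1/k$.

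Call a group $J$ *good for $j$* if $j\notin J$ and $f(J\cup\{j\})-f(J)\le20/k$. By Lemma 9 and Markov's inequality, this has probability at least $1/2-5k/n\ge1/4$. So, outside an event of probability at most $m(e^{-ck^2}+n(3/4)^k)\le1/k$, every row has for every $j$ a good group $J$ with entries at least $-1/k$.

For such a group, put $\varepsilon_x=f_x(J\cup\{j\})-f_x(J)$. In the torus case, $x_j\le\max_{i\in J}x_i+\varepsilon_x$. In the tree case, write $\max_{i\in J}d(\cdot,v_i)=d(\cdot,o)+r$ with $2r=f_x(J)$. Then $d(v_j,o)+r\le f_x(J\cup\{j\})$, and so
$$
d(\cdot,v_j)\le\max_{i\in J}d(\cdot,v_i)+\varepsilon_x.
$$
In both cases, removing the negative entry $A_{aj}$ lowers each coordinate of $Y$ by at most $\varepsilon_x+1/k$. Thus $|F-F_{aj}|\le21\Lambda/k$. On the exceptional event we use $|F-F_{aj}|\le1$. ∎

**Proposition 12.** *Fix $s\in[S,2S]$, and let $\rho$ be the law of $Y(A,X)$, where $X\sim\nu$ is independent of $A$. Let $\mathcal N$ be a non-empty set of at most $e^{S/30}$ points, each of norm at most $e^{S/30}$. Then some simple projection, respectively leaf merging, sends $\nu$ to within*
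$$
4\int\operatorname{dist}(y,\mathcal N)\,d\rho(y)+S^{-2}
$$
*of $\rho$.*

*Proof.* Put $\varepsilon=e^{-S/9}$. For $z\in\mathcal N$ let
$$
\varphi_z(y)=\frac{e^{-\|y-z\|/\varepsilon}}{\sum_{z'\in\mathcal N}e^{-\|y-z'\|/\varepsilon}}.
$$
These functions are $(2/\varepsilon)$-Lipschitz and sum to $1$. The entropy of $(\varphi_z(y))_z$ is at most $\log|\mathcal N|$. Every 1-Lipschitz function $g$ therefore satisfies
$$
\Big|g(y)-\sum_zg(z)\varphi_z(y)\Big|\le\sum_z\varphi_z(y)\|y-z\|\le\operatorname{dist}(y,\mathcal N)+\varepsilon\log|\mathcal N|.
$$
We may assume $g(\mathbf 0)=0$, so that $|g(z)|\le e^{S/30}$. Let $\rho_A$ be the law of $Y(A,X)$ given $A$. Duality and Lemma 11 give
$$
\mathbb EW(\rho_A,\rho)\le2\int\operatorname{dist}(y,\mathcal N)\,d\rho+2\varepsilon\log|\mathcal N|+Ce^{S/15}\sqrt{m/(\varepsilon k)}.
$$
Since $\varepsilon k\ge e^{2S/9}$, the last two terms sum to at most $S^{-2}/2$. Markov's inequality and Lemma 10 complete the proof. ∎

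## 4 Tropical Dvoretzky Theorems

In the proofs of the upper bounds we rescale to $R=1$. By non-expansivity we may replace $\nu$ by a finitely supported measure within $S^{-2}$ of it. Taking $c$ small ensures that $n$ is large.

### 4.1 The Tropical Projective Torus

**Theorem 13.** *There are absolute constants $c,C>0$ with the following property. Let $2\le m\le c\log n$, and let $\nu$ be a probability measure of radius $R$ on $\mathbb R^n/\mathbb R\mathbf 1$. Then there are a simple projection $P$ to $\mathbb R^m/\mathbb R\mathbf 1$ and a Gumbel mixture $\gamma$, with scale at most $CR/\log n$, such that*
$$
W(P_*\nu,\gamma)\le C\,\frac R{\log n}\left(\frac{(\log m)^2}{\log n}+n^{-c/m}\right).
$$

*Proof.* Fix $x$, and let $H$ and $u_x$ be as in Lemma 8. By (4), $\mathbb P(Y(A,x)_a\le v)=\exp(-e^sH(v))$. Hence
$$
Y(A,x)\overset d=\big(u_x(s+G_a)\big)_{a\le m}.
$$
Modulo constants, this vector is within $2\Delta_{u_x}(s,\max_a|G_a|)$ of $u_x'(s)\mathbf G$, where $\mathbf G=(G_1,\dots,G_m)$. Let $\gamma$ be the law of $u_X'(s)\mathbf G$. By Lemmas 7 and 8, its scale is at most $\sigma_*=104/S$. Averaging Lemma 7 over $X$ and $\mathbf G$, we find $s\in[S,2S]$ with
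$$
W(\rho,\gamma)\lesssim(\log m)^2/S^2.\tag{5}
$$

It remains to choose a net. Put $\theta=n^{-1/(1500m)}$ and
$$
\mathcal N=\{\theta\sigma_*z:\ z\in\mathbb Z^m,\ \|z\|_1\le4m/\theta^2\}.
$$
Then $|\mathcal N|\le2^m\binom{\lfloor4m/\theta^2\rfloor+m}{m}\le(28/\theta^2)^m$, and the points of $\mathcal N$ have norm at most $4m\sigma_*/\theta$. For small $c$, both quantities are at most $n^{1/360}=e^{S/30}$.

Let $\sigma\le\sigma_*$. If $\|\mathbf G\|_1\le4m/\theta$, rounding towards zero moves $\sigma\mathbf G$ into $\mathcal N$ at cost at most $2\theta\sigma_*$. By Chebyshev's inequality, the opposite event has probability at most $\theta^2/(2m)$. On that event we use $\mathbf 0\in\mathcal N$, at expected cost at most $2\theta\sigma_*$ by the Cauchy–Schwarz inequality. Thus
$$
\int\operatorname{dist}(y,\mathcal N)\,d\rho\le4\theta\sigma_*+W(\rho,\gamma).
$$
Proposition 12 and (5) give the theorem. ∎

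Both error terms are needed, even when the scale of the mixture is unrestricted.

**Theorem 14.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $n$ and all $R>0$.*

1. *Some measure $\nu$ of radius $R$ satisfies $W^{m,n}(\gamma,\nu)\ge cR(\log m/\log n)^2$ for all $4\le m\le\log n$ and all Gumbel mixtures $\gamma$.*
2. *Some measure $\nu$ of radius $R$ satisfies $W^{m,n}(\gamma,\nu)\ge c(R/\log n)\,n^{-2/(m-1)}$ for all $2\le m<n$ and all Gumbel mixtures $\gamma$.*

The proof is in Appendix A. Together, the two theorems show that the worst-case error is $o(R/\log n)$ if and only if $m=o(\log n)$. For $4\le m\le c\log n/\log\log n$, its order is exactly $R(\log m/\log n)^2$.

**Remark 15.** If $\nu$ is invariant under coordinate permutations, the uniform vector $w$ satisfies Lemma 9, since every $g_j$ equals the average of the $g_j$. With $s$ uniform on $[S,2S]$, the random projection then depends on $\nu$ only through $R$. The proof bounds its expected error. So, after enlarging $C$, at least 99% of these projections satisfy Theorem 13.

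### 4.2 Phylogenetic Trees

Theorem 13 applies to measures on $\mathcal T_n$, but its projections need not produce trees. We now restrict to leaf mergings.

**Theorem 16.** *There are absolute constants $c,C>0$ with the following property. Let $3\le m<n$ with $m\le c\log n/\log\log n$, and let $\nu$ be a probability measure of radius $R$ on $\mathcal T_n$. Then there are a leaf merging $P^{(2)}:\mathcal T_n\to\mathcal T_m$ and a mixture $\gamma$ of laws of Gumbel trees, with all scales at most $CR/\log n$, such that*
$$
W(P^{(2)}_*\nu,\gamma)\le CR\left(\frac{\log\log n}{\log n}\right)^{3/2}.
$$

The new difficulty is that different parts of a tree may fluctuate on different scales. The next lemma shows that the four-point condition leaves room for only two.

**Lemma 17.** *In the tree case, fix $x$ and let $\rho_{x,s}$ be the law of $Y(A,x)$. There are mixtures $\gamma_{x,s}$ of laws of Gumbel trees, with scales at most $104/S$, such that*
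$$
\frac1S\int_S^{2S}W(\rho_{x,s},\gamma_{x,s})\,ds\lesssim\Big(\frac{\log S}S\Big)^{3/2}.
$$

*Proof.* Put $K=\log(mS^4)\lesssim\log S$ and $L=\sqrt{KS}$, so that $K\le L\le S$.

*Step 1: a reference row.* Add an independent row with index $0$. For $0\le a\le m$, let $t_a(v)=(q(\lambda_{ai}+v))_i$ and $t_a=t_a(0)$. Thus $Y_{ab}=\langle t_a,t_b\rangle$. The function
$$
D(r)=\langle t_0(r-s),t_0(r-s)\rangle
$$
does not depend on $s$. It is a maximum of increasing functions with second derivative at least $-2\delta$, and $D\le2$. It is therefore tame as soon as $t_0(-s)$ has an entry above $-1$. This fails with probability $e^{-\kappa(-1)}\le S^{-4}$.

Let $E$ be the event that $D$ is tame and that, for all $a\in[m]$,
$$
t_0(-K)\preceq t_a,\qquad t_a(v)\preceq t_0(v+K)\quad\text{for }v\in\{-L,L,-2K\}.\tag{6}
$$
These relations hold trivially for $a=0$. By Lemma 3, $\mathbb P(E^c)\le9S^{-4}$. The estimates in Steps 2–4 are made on $E$.

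*Step 2: slopes of near-optimal pairs.* For positions $\alpha=(a,i)$ and $\beta=(b,j)$ in rows $0,\dots,m$, write
$$
[\alpha,\beta]=d_{ij}+t_{ai}+t_{bj},\qquad\sigma_\alpha=q'(\lambda_{ai}).
$$
The brackets satisfy the four-point inequality, because the weights cancel. Choose $\alpha_0=(0,i_0)$ and $\beta_0=(0,j_0)$ with $[\alpha_0,\beta_0]=D(s)$ and $\sigma_{\alpha_0}+\sigma_{\beta_0}=D'(s)$. Set
$$
\sigma=\sigma_{\alpha_0},\qquad\sigma'=\sigma_{\beta_0},\qquad\Xi=\Delta_D(s,2L)+D'(s)K+\delta L^2,\qquad\eta=\Xi/L.
$$
Then $0<\sigma,\sigma'\le104/S$ and $\delta K\le\eta$. By (3) and (6),
$$
[\alpha,\beta]\pm L(\sigma_\alpha+\sigma_\beta)-\delta L^2\le\langle t_a(\pm L),t_b(\pm L)\rangle\le D(s\pm L+K).
$$
Expanding the right side at $s$ gives, for all $\alpha$ and $\beta$,
$$
[\alpha,\beta]+L\,|\sigma_\alpha+\sigma_\beta-\sigma-\sigma'|\le D(s)+\Xi.\tag{7}
$$

Define $U_a=\max_i[(a,i),\beta_0]$ and $V_a=\max_i[(a,i),\alpha_0]$. The first relation in (6) gives $Y_{ab}\ge D(s-K)$. It also gives
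$$
U_a\ge d_{i_0j_0}+t_{0i_0}(-K)+t_{0j_0}\ge D(s)-\sigma K-\delta K^2/2,
$$
and the analogous bound for $V_a$. Hence
$$
Y_{ab},\ U_a,\ V_a\ \ge\ D(s)-\Xi.\tag{8}
$$

*Step 3: linearisation.* Let $\ell_i=\min_p\big(h_{t_0(-K)}(p)-d(p,v_i)\big)$, so that $t\preceq t_0(-K)$ exactly when $t_i\le\ell_i$ for all $i$. When $\ell_i<0$, define $\lambda_i$ by $q(\lambda_i)=\ell_i$. For $\tau>0$ and $2\le N\le13$, put
$$
I(\tau,N)=\{i:\ \ell_i<0,\ |q'(\lambda_i)-\tau|\le N\eta\}.
$$
Let $B_{ai}=\ell_i+\tau(\lambda_{ai}-\lambda_i)$ for $i\in I(\tau,N)$, and $B_{ai}=-\infty$ otherwise. With $\varepsilon=30K\eta$, we claim that for $a\in[m]$:

- **(i)** $h_{B_a}\le h_{t_a}+\varepsilon$.
- **(ii)** If term $i$ attains $h_{t_a}$ at some point and $|\sigma_{(a,i)}-\tau|\le(N-2)\eta$, then $i\in I(\tau,N)$ and $B_{ai}\ge t_{ai}-\varepsilon$.

By (6) with $v=-2K$, we have $\lambda_{ai}\le\lambda_i+2K$ whenever $\ell_i<0$. Let $i\in I(\tau,N)$. If $\lambda_{ai}\ge\lambda_i$, then
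$$
|B_{ai}-t_{ai}|\le2K(N\eta+2\delta K)\le\varepsilon.\tag{9}
$$
If $\lambda_{ai}<\lambda_i$, then $B_{ai}\le\ell_i$, so term $i$ of $h_{B_a}$ is at most $h_{t_0(-K)}\le h_{t_a}$. This proves (i).

If term $i$ attains $h_{t_a}$ somewhere, then $h_{t_a}\ge h_{t_0(-K)}$ forces $\ell_i\le t_{ai}<0$. Thus $\lambda_i\le\lambda_{ai}\le\lambda_i+2K$, and $|q'(\lambda_i)-\sigma_{(a,i)}|\le2\delta K\le2\eta$. With (9), this proves (ii).

*Step 4: the two kinds.* Let $\alpha,\beta$, in rows $a,b$, attain $Y_{ab}$. The four-point inequality gives
$$
Y_{ab}+D(s)\le\max\big([\alpha,\beta_0]+[\beta,\alpha_0],\ [\alpha,\alpha_0]+[\beta,\beta_0]\big).\tag{10}
$$

Suppose first that $|\sigma-\sigma'|\le8\eta$. By (7), (8) and (10), the slopes $\sigma_\alpha,\sigma_\beta$ are within $3\eta$ of $\sigma,\sigma'$ in some order. Both are therefore within $11\eta$ of $\sigma$. Take $(\tau,N)=(\sigma,13)$ and set $Z_{ab}=\langle B_a,B_b\rangle$. The positions $\alpha$ and $\beta$ attain $h_{t_a}$ and $h_{t_b}$ at each other's leaves. So (i) and (ii) give $|Z_{ab}-Y_{ab}|\le2\varepsilon$.

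Suppose instead that $|\sigma-\sigma'|>8\eta$. Let $\alpha'$ attain $U_a$ and let $\beta'$ attain $V_b$. By (7) and (8), $|\sigma_{\alpha'}-\sigma|\le2\eta$ and $|\sigma_{\beta'}-\sigma'|\le2\eta$. A second use of (7) gives
$$
[\alpha',\alpha_0]+[\beta',\beta_0]<2D(s)-10\Xi<U_a+V_b.
$$
The four-point inequality now forces $U_a+V_b\le[\alpha',\beta']+[\alpha_0,\beta_0]\le Y_{ab}+D(s)$. Exchanging $a$ and $b$, and using (10), we obtain
$$
Y_{ab}+D(s)=\max(U_a+V_b,\ U_b+V_a).
$$
Let $B$ and $B'$ be the linearisations for $(\sigma,4)$ and $(\sigma',4)$. Their index sets are disjoint. By (i) and (ii), the variables
$$
\tilde U_a=h_{B_a}(v_{j_0})+t_{0j_0},\qquad\tilde V_a=h_{B'_a}(v_{i_0})+t_{0i_0}
$$
are within $\varepsilon$ of $U_a$ and $V_a$. Set $Z_{ab}=\max(\tilde U_a+\tilde V_b,\tilde U_b+\tilde V_a)-D(s)$. Again $|Z_{ab}-Y_{ab}|\le2\varepsilon$.

*Step 5: the law of $Z$.* The choice of case, the index sets and all coefficients depend only on $s$ and row $0$. We use the same formulas to define $Z$ off $E$, except that we put $Z=\mathbf 0$ if $D$ is not tame or a required index set is empty.

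Condition on row $0$. The finite entries $B_{ai}$ have the form $y_i+\tau G_{ai}$. In the first case, $Z$ is thus a Gumbel tree of the first kind. In the second case, (1) and the disjointness of the index sets show that $Z$ is, modulo constants, a Gumbel tree of the second kind. Let $\gamma_{x,s}$ be the unconditional law of $Z$.

On $E$ we have $\|Y-Z\|\le120K\Xi/L$. When $D$ is tame, Lemma 7 bounds the average of $\Xi$ over $s$ by $CK/S$. The event $E$ therefore contributes at most $C(K/S)^{3/2}$ on average. Finally, $\mathbb E\|Y\|^2\lesssim1$ by (1) and (3), and $\mathbb E\|Z\|^2\lesssim1$ by Proposition 5. By the Cauchy–Schwarz inequality, $E^c$ contributes at most $CS^{-2}$. ∎

*Proof of Theorem 16.* Average Lemma 17 over $\nu$. This gives a level $s$ and a mixture $\gamma$ with $W(\rho,\gamma)\lesssim(\log S/S)^{3/2}$.

A point of $\mathcal T_m$ of norm at most $4$ is represented by a tree metric with distances in $[4,8]$. It is described by one of at most $(2m)^m$ binary topologies and by $2m-3$ edge lengths in $[0,8]$. Rounding these lengths down to multiples of $1/(2mS^2)$ gives an $S^{-2}$-net $\mathcal N$. Its points have norm at most $8$, and for small $c$ its size is at most $e^{Cm\log S}\le e^{S/30}$.

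We have $\|Y\|\le4$ unless some row of $A$ has no entry above $-1$. That event has probability at most $m\exp(-e^S)$, so $\int\operatorname{dist}(y,\mathcal N)\,d\rho\lesssim S^{-2}$. Proposition 12 completes the proof. ∎

### 4.3 Implications and Open Problems: Model Selection

Let $\mu_0$ be the unit mass at the origin. In tree space the origin is the star with equal branch lengths.

**Corollary 18.** *Under the hypotheses of Theorem 13, $W^{m,n}(\mu_0,\nu)\lesssim R\log m/\log n$, and this order is attained. Under the hypotheses of Theorem 16, some leaf merging sends $\nu$ to within $CR\log m/\log n$ of $\mu_0$.*

*Proof.* The upper bounds follow from the two theorems, the moment bound in Section 2.3, and Proposition 5.

For the lower bound, let $\mathbf G$ be a standard Gumbel vector in $\mathbb R^n$. Bounding its largest and smallest coordinates separately gives, for large $n$,
$$
\mathbb E(\|\mathbf G\|-4\log n)_+\le1/n.\tag{11}
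$$
By (1), each simple projection of $\mathbf G$ has the law of $(L_a+G_a)_a$ for some constants $L_a$. The expected difference between its maximum and its average is $\log\sum_ae^{L_a}-\frac1m\sum_aL_a\ge\log m$. Retract to radius $4\log n$ and rescale. ∎

This identifies an obstruction to model selection by $W^{m,n}$. Fix $m$ and let $n$ grow. If the data are scaled to bounded radius, the constant model $\mu_0$ fits every data set with error tending to zero. If the radius is $O(\log n)$, the constant model may fail, but some Gumbel mixture still fits with error tending to zero. Restricting the infimum to tree-preserving projections, as Talbut et al. (2023) propose, does not remove the effect, because mixtures of Gumbel trees then take the same role. A small distance to these families therefore gives no evidence about the source of the data.

**Open Problem 19.** What is the optimal rate in Theorem 16? In particular, can the exponent $3/2$ be replaced by $2$?

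**Open Problem 20.** Points of the torus and trees are valuated matroids of ranks one and two. Is there an analogous theorem in rank $r$, with at most $r$ distinct scales?

## 5 Discussion

Simple projections were introduced for geometric reasons: they are surjective and non-expansive, and their fibres have constant dimension. Our results show that they also share the main probabilistic property of orthogonal projections. They have a family of stable laws that can be approached from every bounded measure of high enough dimension. In this sense the Gumbel vectors are the Gaussians of the tropical projective torus, and the Gumbel trees are those of tree space.

The theorems are proved for the 1-Wasserstein distance. We have not optimised the constants, and the bounds are uninformative at the dimensions of the experiments of Talbut et al. (2023). The logarithmic rate on the torus cannot be improved in general, by Theorem 14. Particular models may converge faster, and it would be useful to compute the mixing law for branching and coalescent trees.

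## Appendix A: Proof of Theorem 14

For a simple projection with blocks $J_a$ and weights $t_j$, and for non-empty $I\subset[m]$, put
$$
T_I=\max_jt_j,\qquad L_I=\log\sum_je^{t_j},
$$
where $j$ ranges over $\bigcup_{a\in I}J_a$. We abbreviate $T_{\{a\}}$ and $L_{\{a\}}$ to $T_a$ and $L_a$. With $\Lambda=\log n$, we have $0\le L_I-T_I\le\Lambda$.

**Part 1.** Let $X_j=\max(\xi,G_j)$, where $\xi$ is independent and uniform on $[-2\Lambda,2\Lambda]$. Put $\phi(z)=\mathbb E\max(\xi,z+G)$. By (1),
$$
e_I:=\mathbb E\max_{a\in I}(PX)_a=T_I+\phi(L_I-T_I).
$$
We have $\phi'(z)=\mathbb P(\xi<z+G)$ and $\phi''(z)=\mathbb P(|z+G|\le2\Lambda)/(4\Lambda)$. For large $n$ it follows that $\phi'\in[1/5,4/5]$ on $[0,\Lambda]$ and $\phi''\ge1/(5\Lambda)$ on $[0,3\Lambda/2]$. In particular, for all $I,I'$ there is $\theta\in[1/5,4/5]$ with
$$
e_I-e_{I'}=(1-\theta)(T_I-T_{I'})+\theta(L_I-L_{I'}).\tag{12}
$$

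Suppose that the law of $PX$ is within $\varepsilon$ of a Gumbel mixture with mean scale $\bar\sigma$. We claim that $\varepsilon\gtrsim(\log m)^2/\Lambda$. Since $m\le\Lambda$, we may assume $\varepsilon\le1/5$. The function $y\mapsto\max_Iy-\max_{I'}y$ is 1-Lipschitz, so
$$
\big|e_I-e_{I'}-\bar\sigma\log(|I|/|I'|)\big|\le\varepsilon.\tag{13}
$$

Relabel so that $T_1$ is the largest of the $T_a$, and let $b,b'\ge2$. We apply (12) and (13) three times.

- Comparing $\{1\}$ with $\{b\}$ gives $L_b\ge L_1-1$.
- Comparing $\{1,b\}$ with $\{1,b'\}$ gives $|L_{\{1,b\}}-L_{\{1,b'\}}|\le5\varepsilon$. The function $z\mapsto\log(e^{L_1}+e^z)$ has slope at least $1/4$ for $z\ge L_1-1$, so $|L_b-L_{b'}|\le20\varepsilon$.
- Comparing $\{b\}$ with $\{b'\}$ then gives $|T_b-T_{b'}|\le85\varepsilon$.

Thus every non-empty $I\subset\{2,\dots,m\}$ has $T_I=T_2+O(\varepsilon)$ and $L_I=L_2+\log|I|+O(\varepsilon)$. Put $z=L_2-T_2$. As $\phi$ is 1-Lipschitz, (13) gives
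$$
\phi(z+\log j)-\phi(z)-\bar\sigma\log j=O(\varepsilon)\qquad(1\le j\le m-1).
$$
Compare the three values at $1$, $j_1=\lceil\sqrt{m-1}\rceil$ and $j_2=m-1$, which are distinct because $m\ge4$. The lower bound on $\phi''$ yields
$$
\varepsilon\gtrsim\frac{\log j_1\,(\log j_2-\log j_1)}{\Lambda}\gtrsim\frac{(\log m)^2}{\Lambda}.
$$
Since $\|X\|\le\|\mathbf G\|$, retraction to radius $4\Lambda$ costs at most $1/n$, by (11). Rescaling to radius $R$ proves Part 1.

**Part 2.** As in the Euclidean example of Meckes (2012), we use a measure with few atoms. We must also ensure that none of its projections is close to the origin.

Choose a prime $p\in[1000n,2000n]$. Let $\xi_1,\xi_2$ be independent uniform residues modulo $p$, and put
$$
X_j=-\log\frac{1+((\xi_1+j\xi_2)\bmod p)}{p}.
$$
The law of $X$ has radius $\log p$ and at most $p^2$ atoms. Its coordinates are pairwise independent, and $e^{-v}-1/p\le\mathbb P(X_j\ge v)\le e^{-v}$ for $v\ge0$.

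Let $Y=PX$, and assume without loss of generality that $L_1\ge L_2$. The events $\{X_j+t_j\ge L_1+3\}$, for $j\in J_1$, have total probability between $e^{-3}-10^{-3}$ and $e^{-3}$. The events $\{X_j+t_j\ge L_2+2\}$, for $j\in J_2$, have total probability at most $e^{-2}$. By pairwise independence,
$$
\mathbb P(Y_1-Y_2\ge1)\ge(e^{-3}-10^{-3})(1-e^{-3}-e^{-2})\ge1/30.
$$

Let $\mathcal A$ be the set of atoms $y$ of $Y$ with $y_1-y_2\ge1$. Put $\sigma_0=1/400$ and $r=\sigma_0(100p^2)^{-1/(m-1)}$. We bound the probability that a Gumbel mixture falls within $r$ of $\mathcal A$, conditionally on its scale $\sigma$.

If $\sigma\le\sigma_0$, this requires $\sigma_0|G_1-G_2|\ge1/2$, which has probability at most $4\sigma_0=1/100$. If $\sigma>\sigma_0$, we condition on $G_m$ and use the density bound for the other coordinates. The probability is then at most $p^2(r/\sigma_0)^{m-1}=1/100$.

Every coupling must therefore move mass at least $1/30-1/100$ by a distance at least $r\gtrsim n^{-2/(m-1)}$. Rescaling by $R/\log p$ proves Part 2. ∎
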